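# A short proof of the guarantee for sided, symmetrized and mixed α-seeding

Claude

*Autonomous unpublished manuscript*

**Abstract:** Histograms are often clustered with respect to α-divergences. Nielsen, Nock and Amari proved that k-means++ seeding has a logarithmic approximation guarantee for the sided, symmetrized and mixed forms of this problem. We give a short, self-contained proof of their theorem. One integral formula compares an α-divergence, in both argument orders, with the squared Hellinger distance. The Euclidean arguments of Arthur–Vassilvitskii and Dasgupta then handle all the clustering types at once. We need no α-centroids, Bregman representation or dual optimum, and no case distinction on α or on the mixing parameter λ. The resulting bound is stronger: it holds for every real α and does not depend on λ. For |α| < 1, the same proof also gives a bound that is independent of the bin values.

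**Keywords:** α-divergence, mixed divergence, Hellinger distance, k-means seeding, histogram clustering.

## 1. Introduction: Motivation and background

### 1.1. Seeding a histogram clustering

Bag-of-words models turn documents and images into histograms, which can then be grouped by a k-means procedure. The result depends on the initial centers. The k-means++ rule of Arthur and Vassilvitskii [1] draws these centers from the data, each with probability proportional to its current cost. For the squared Euclidean distance, the expected cost is at most $8(2+\log k)$ times the optimum.

Nock, Luosto and Kivinen [2] extended the rule to mixed Bregman clustering, in which every cluster has a left and a right center. Building on their analysis, Nielsen, Nock and Amari [3, Theorem 1] obtained a guarantee for α-divergences. This is the theorem we reprove.

### 1.2. Sided, symmetrized and mixed costs

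For positive arrays $p,q$ with $d$ bins and $\alpha\ne\pm1$, let

$$D_\alpha(p:q)\doteq\frac{4}{1-\alpha^2}\sum_{i=1}^d\left(\frac{1-\alpha}{2}p^i+\frac{1+\alpha}{2}q^i-(p^i)^{\frac{1-\alpha}{2}}(q^i)^{\frac{1+\alpha}{2}}\right). \tag{1}$$

The cases $\alpha=\pm1$ are defined by continuity and give the two Kullback–Leibler divergences. At $\alpha=0$ we get the scaled squared Hellinger distance $D_0(p:q)=2\|\sqrt p-\sqrt q\|^2$. For $\lambda\in[0,1]$, the *mixed α-divergence* is

$$M(l:x:r)\doteq\lambda D_\alpha(l:x)+(1-\lambda)D_\alpha(x:r).$$

Let $\mathcal H$ be a finite set of histograms with weights $w_x>0$. As in [3, Section 1.2], all bins are positive. The cost of $k$ pairs of centers $(l_j,r_j)$ is

$$\sum_{x\in\mathcal H}w_x\min_{1\le j\le k}M(l_j:x:r_j). \tag{2}$$

*Mixed* clustering minimizes (2) over all pairs. *Left-sided* and *right-sided* clustering are the cases $\lambda=1$ and $\lambda=0$. *Skew Jeffreys* (symmetrized) clustering requires $l_j=r_j$. For frequency histograms, one may also require the centers to be normalized.

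### 1.3. Previous analyses

The proof in [3] writes $D_\alpha$ as a Bregman divergence and decomposes the cost of a cluster around its two α-centroids (Lemma 3 there). This produces an unwanted term, the optimal cost of the cluster for $-\alpha$. Removing it takes a mean value formula, a variance inequality for powers and a case analysis (Lemmas 4–6). The proof is completed by a generalized triangle inequality and by arguments imported from Lemmas 2–4 of [2].

The approach closest to ours is that of Ackermann and Blömer [4]. They obtain an $O(\mu^{-2}\log k)$ guarantee, with one center per cluster, for Bregman divergences that lie within a factor $\mu$ of a squared Mahalanobis distance. We borrow the idea of comparing with a quadratic distance. Nielsen and Nock [5] give the general one-center factor $2U^2(1+V)(2+\log k)$, where $U$ and $V$ are the constants in a relaxed triangle inequality and a relaxed symmetry inequality. At $\alpha=0$ this has the constant 16, whereas the theorem of [3] requires 8.

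For Euclidean data, Dasgupta [6] replaced the induction of [1] by a short potential argument. The constant was later improved by Makarychev, Reddy and Shan [7] and by Kaplan and Naori [8], and Reddy [9] determined the exact ratio. These refinements take additional work that is not needed here.

Our simplification is to pass to the Hellinger distance *before* averaging over a cluster. Since this distance is symmetric, the $-\alpha$ term never appears, and one inequality serves both the left and the right center. The remaining steps are the one-cluster estimate of [1] and the potential of [6]. We claim no novelty for these two ideas, and we prove both in the form required.

### 1.4. Notations and paper overview

Superscripts index bins, logarithms are natural, and $H_n\doteq\sum_{j=1}^n1/j$, with $H_0=0$. Let $b_{\min}$ and $b_{\max}$ be the smallest and largest bin values in $\mathcal H$, and put

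$$\mathcal B\doteq[b_{\min},b_{\max}]^d,\qquad h=h(\alpha)\doteq(b_{\max}/b_{\min})^{|\alpha|}\ge1 .$$

Section 2 states the algorithm and its guarantee. Section 3 gives a variant that allows empty bins, and Section 4 concludes. Appendix A contains the whole proof of the main theorem. Appendix B is needed only for the variant.

## 2. Mixed α-seeding and its guarantee

> **Algorithm 1:** Mixed α-seeding, MAS$(\mathcal H,k,\lambda,\alpha)$ [3]
>
> 1. Draw $c_1=x\in\mathcal H$ with probability proportional to $w_x$.
> 2. For $t=1,\dots,k-1$, draw $c_{t+1}=x\in\mathcal H$ with probability proportional to $w_x\min_{s\le t}M(c_s:x:c_s)$. Stop early if all these numbers are zero.
> 3. Return the pairs $(c_t,c_t)$.

**Theorem 1.** *Let $\alpha\in\mathbb R$ and $\lambda\in[0,1]$. Let $C_{\lambda,\alpha}$ be the cost of the output of* MAS, *and let $C^{\rm opt}_{\lambda,\alpha}$ be the optimal cost with $k$ clusters for the chosen type (left-sided, right-sided, skew Jeffreys or mixed). Then*

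$$E[C_{\lambda,\alpha}]\le4h(h+1)(1+H_{k-1})\,C^{\rm opt}_{\lambda,\alpha}\le8h^2(2+\log k)\,C^{\rm opt}_{\lambda,\alpha}. \tag{3}$$

**Remark 1.** Theorem 1 of [3] states that, for $|\alpha|<1$,

$$E[C_{\lambda,\alpha}]\le4\begin{cases}f(\lambda)\,g(k)\,h^2\,C^{\rm opt}_{\lambda,\alpha}&\text{if }\lambda\in(0,1),\\ g(k)\,z(\alpha)\,h^4\,C^{\rm opt}_{\lambda,\alpha}&\text{otherwise,}\end{cases} \tag{4}$$

where

$$f(\lambda)=\max\left\{\tfrac{1-\lambda}{\lambda},\tfrac{\lambda}{1-\lambda}\right\},\qquad g(k)=2(2+\log k),\qquad z(\alpha)=\left(\tfrac{1+|\alpha|}{1-|\alpha|}\right)^{\frac{8|\alpha|^2}{(1-|\alpha|)^2}}.$$

The right-hand side of (3) is $4g(k)h^2C^{\rm opt}_{\lambda,\alpha}$. Since $f$, $z$ and $h$ are all at least 1, (3) implies both cases of (4).

**Remark 2.** In [3], the first seed is uniform and weights are handled by duplicating histograms, which amounts to Step 1. The first draw must respect the weights. Otherwise, with $k=1$, $\alpha=0$ and two histograms of weights $1$ and $\varepsilon$, the approximation ratio would be at least $1/(2\varepsilon)$.

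**Remark 3.** Every finite Euclidean point set is, after a translation, the set of square roots of some positive histograms. Hence (4) with $\alpha=0$ and $\lambda=\frac12$ contains the theorem of [1], and any proof of (4) must establish that theorem too.

## 3. Histograms with small or empty bins

For $|\alpha|<1$, formula (1) makes sense for non-negative arrays, and the dependence on the data can be removed.

**Theorem 2.** *Let $|\alpha|<1$ and $\lambda\in[0,1]$. Then (3) holds with $h$ replaced by $\frac{1+|\alpha|}{1-|\alpha|}$, even when histograms and centers may have empty bins.*

**Remark 4.** Some dependence on α is necessary. Take $d=k=1$, $\lambda=\frac12$, $0\le\alpha<1$ and $\mathcal H=\{0,1\}$ with unit weights. Either seed costs $2/(1-\alpha^2)$, while the pair $(l,r)=(1,0)$ costs $2/(1+\alpha)$. The ratio for mixed clustering is therefore at least $1/(1-\alpha)$. The example also shows why (4) needs positive bins: ignoring the zero would give $h=1$ and a bound of 16 for all these α.

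## 4. Conclusion

Beyond the Euclidean analysis, the α-seeding theorem needs only a comparison with the Hellinger distance and the fact that centers may be kept within the range of the data. Both follow from formula (5) below. Table 1 lists what this saves.

**Table 1.** The two proofs compared.

| Step in [3] | Here |
|---|---|
| Bregman representation, α-centroids, Lemma 3 | Expansion of a square |
| Control of the $-\alpha$ optimum (Lemmas 4–6) | Not needed |
| Generalized triangle inequality (Lemma 8) | Formula (5) and the Euclidean triangle inequality |
| Lemma 7 and the steps imported from [2] | Lemmas 2 and 3, proved in full |
| Separate cases for λ and the sign of α | One case |

## Appendix A. Proof of Theorem 1

Define

$$Q(p,q)\doteq\sqrt h\,D_0(p:q)=\|\hat p-\hat q\|^2,\qquad\text{where }\hat p\doteq\sqrt2\,h^{1/4}\sqrt p .$$

**Lemma 1 (Hellinger comparison).** *For $p,q\in\mathcal B$, we have $D_\alpha(p:q)\le Q(p,q)\le hD_\alpha(p:q)$. Moreover, for any positive arrays, $D_\alpha(p:q)$ does not increase when a bin of one argument moves toward the same bin of the other.*

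**Proof.** It suffices to treat one bin. We have

$$D_\alpha(a^2:b^2)=4\int_a^b\!\!\int_a^\eta(\eta/\xi)^\alpha\,\mathrm d\xi\,\mathrm d\eta\qquad(a,b>0). \tag{5}$$

Indeed, for $\alpha\neq\pm1$ the inner integral is $(\eta-a^{1-\alpha}\eta^\alpha)/(1-\alpha)$, and integrating again gives (1). The cases $\alpha=\pm1$ follow by continuity.

Whichever of $a,b$ is larger, (5) integrates a positive function over a triangle of area $(a-b)^2/2$. This triangle shrinks when either of $a,b$ moves toward the other, which proves the second claim. If $a^2,b^2\in[b_{\min},b_{\max}]$, the integrand lies between $h^{-1/2}$ and $h^{1/2}$. Thus $h^{-1/2}D_0\le D_\alpha\le h^{1/2}D_0$, which is the first claim. □

Because $Q$ is symmetric, Lemma 1 gives

$$M(l:x:r)\le\lambda Q(x,l)+(1-\lambda)Q(x,r)\le hM(l:x:r)\qquad(l,x,r\in\mathcal B). \tag{6}$$

*The reference clustering.* Fix any $k$ pairs of positive centers. We bound $E[C_{\lambda,\alpha}]$ in terms of their cost, which covers every clustering type. By Lemma 1, clipping their bins to $[b_{\min},b_{\max}]$ does not increase this cost, so we may assume that they lie in $\mathcal B$.

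Assign each histogram to a closest pair. This partitions $\mathcal H$ into $k$ clusters, some possibly empty. For a cluster $A$ with pair $(l,r)$, put $R(A)\doteq\sum_{x\in A}w_xM(l:x:r)$. The reference cost is $R\doteq\sum_AR(A)$.

*The current cost.* If $\mathcal H$ has at most $k$ distinct histograms, MAS picks them all and has cost zero. We therefore assume it has more, so that MAS does not stop early. Let $\phi_0$ be a constant function larger than every $M(c:x:c)$ with $c,x\in\mathcal H$, and set

$$\phi_{t+1}(x)\doteq\min\{\phi_t(x),\,M(c_{t+1}:x:c_{t+1})\}.$$

For $A\subseteq\mathcal H$, write

$$w(A)\doteq\sum_{x\in A}w_x,\qquad\phi_t(A)\doteq\sum_{x\in A}w_x\phi_t(x),\qquad Q(A,y)\doteq\sum_{x\in A}w_xQ(x,y).$$

Every seed $c_{t+1}$, including the first, equals $x$ with conditional probability $w_x\phi_t(x)/\phi_t(\mathcal H)$. The final cost is $C_{\lambda,\alpha}=\phi_k(\mathcal H)$.

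Put $\gamma\doteq4h(h+1)$. The next lemma adapts [1, Lemmas 3.1 and 3.2] to a pair of centers.

**Lemma 2 (One cluster).** *Let $0\le t<k$, fix $c_1,\dots,c_t$, and let $A$ be a cluster with $\phi_t(A)>0$. Then*

$$E[\phi_{t+1}(A)\mid c_{t+1}\in A]\le\gamma R(A).$$

**Proof.** For $c,x\in A$, we claim that

$$\phi_t(c)\le2h\,\phi_t(x)+2Q(x,c).$$

This is clear for $t=0$. For $t\ge1$, let $s$ be a seed with $\phi_t(x)=M(s:x:s)$. By (6), $\phi_t(c)\le Q(c,s)\le2Q(x,s)+2Q(x,c)$ and $Q(x,s)\le h\phi_t(x)$, proving the claim. Summing over $x\in A$ with weights $w_x$ gives

$$w(A)\,\phi_t(c)\le2h\,\phi_t(A)+2Q(A,c).$$

If $c_{t+1}=c$, then $\phi_{t+1}(A)\le\min\{\phi_t(A),Q(A,c)\}$, again by (6). Hence

$$\begin{aligned}E[\phi_{t+1}(A)\mid c_{t+1}\in A]&\le\sum_{c\in A}\frac{w_c}{w(A)}\cdot\frac{2h\,\phi_t(A)+2Q(A,c)}{\phi_t(A)}\,\min\{\phi_t(A),Q(A,c)\}\\&\le(2h+2)\sum_{c\in A}\frac{w_c}{w(A)}Q(A,c).\end{aligned}$$

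For any array $y$, expanding $\|(\hat x-\hat y)-(\hat c-\hat y)\|^2$ shows that

$$\sum_{c\in A}\frac{w_c}{w(A)}Q(A,c)=2Q(A,y)-\frac{2}{w(A)}\Big\|\sum_{x\in A}w_x(\hat x-\hat y)\Big\|^2\le2Q(A,y).$$

Apply this to the two centers $y=l$ and $y=r$ of $A$. The sum is then at most $2\lambda Q(A,l)+2(1-\lambda)Q(A,r)$, which is at most $2hR(A)$ by (6). □

The last step uses Dasgupta's potential [6]. It is carried out with the true costs $\phi_t$, which govern the draws, so no further factor of $h$ is lost.

**Lemma 3 (All clusters).** $E[\phi_k(\mathcal H)]\le\gamma(1+H_{k-1})R$.

**Proof.** After $t$ draws, call a cluster *covered* if it contains a seed, and *uncovered* otherwise. Let $V_t$ and $U_t$ be the total $\phi_t$-costs of the covered and the uncovered clusters. For each cluster, condition on the draw that first covers it and on the seeds before that draw. Since costs never increase, Lemma 2 gives

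$$E[V_t]\le\gamma R\qquad(1\le t\le k). \tag{7}$$

Let $u_t$ be the number of uncovered clusters, and let $a_t\doteq U_t/u_t$ be their average cost, with $a_t\doteq0$ if $u_t=0$. Let $m_t$ count those of the first $t$ draws that fell in an already covered cluster. Then $u_t=k-t+m_t$, so the potential $\Psi_t\doteq m_ta_t$ satisfies $\Psi_1=0$ and $\Psi_k=U_k$.

Fix $c_1,\dots,c_t$ with $1\le t<k$. The next seed has two possibilities.

* *It falls in an uncovered cluster.* Then $m_{t+1}=m_t$. Conditionally on this event, the cluster is $A$ with probability $\phi_t(A)/U_t$. By Cauchy–Schwarz, its expected current cost is
$$\sum_{A\text{ uncovered}}\frac{\phi_t(A)^2}{U_t}\ge\frac{U_t}{u_t}=a_t .$$
The other $u_t-1$ uncovered clusters thus have expected total cost at most $(u_t-1)a_t$. So neither the average nor the potential increases in expectation.

* *It falls in a covered cluster.* This has probability $V_t/(U_t+V_t)$. Here $m_{t+1}=m_t+1$ and $a_{t+1}\le a_t$, so the potential increases by at most $a_t$.

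Since $u_t\ge k-t$, we obtain

$$E[\Psi_{t+1}-\Psi_t\mid c_1,\dots,c_t]\le\frac{V_t}{U_t+V_t}\cdot\frac{U_t}{u_t}\le\frac{V_t}{k-t}.$$

Taking expectations, summing over $t$ and using (7) gives $E[U_k]\le\gamma H_{k-1}R$. Adding $E[V_k]\le\gamma R$ proves the lemma. □

Taking the infimum over the admissible reference centers gives the first inequality of (3). The second follows from $h\ge1$ and $H_{k-1}\le1+\log k$. This proves Theorem 1. □

## Appendix B. A further property of α-divergences: proof of Theorem 2

The equivalence of the divergences with $|\alpha|<1$ is classical. See [10] for its Rényi counterpart, and [11] for comparisons of $f$-divergences in general, including bounded-ratio comparisons like that of Lemma 1. We include a proof.

**Lemma 4.** *For $|\alpha|<1$ and non-negative arrays, $(1-|\alpha|)D_\alpha\le D_0\le(1+|\alpha|)D_\alpha$.*

**Proof.** It suffices to treat one bin. Since $D_\alpha(p:q)=D_{-\alpha}(q:p)$, we may assume $\alpha\ge0$. With $G\doteq p^{\frac{1-\alpha}{2}}q^{\frac{1+\alpha}{2}}$, formula (1) gives

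$$D_0-(1-\alpha)D_\alpha=4\left(\frac{\alpha p+G}{1+\alpha}-\sqrt{pq}\right),$$

$$(1+\alpha)D_\alpha-D_0=\frac{4}{1-\alpha}\Big(\alpha q+(1-\alpha)\sqrt{pq}-G\Big).$$

Both are non-negative by the weighted arithmetic–geometric mean inequality. □

Now take $Q\doteq D_0/(1-|\alpha|)$, which is again a squared Euclidean distance between rescaled square roots. By Lemma 4, (6) holds for all non-negative arrays, with $\frac{1+|\alpha|}{1-|\alpha|}$ in place of $h$. No clipping is needed, and the proofs of Lemmas 2 and 3 apply unchanged. This proves Theorem 2. □
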